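# Decomposition-based near-optimal linear bounding of Lipschitz functions: McCormick relaxations can approximate the convex hull on every box

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certifier can bound a nonlinear function directly, or it can decompose the function into elementary operations and relax each of them separately. Direct methods such as SOL are motivated by the view that decomposition must lose a significant amount of tightness. We prove that rewriting the function makes this loss arbitrarily small.

For every Lipschitz function $f$ on $[0,1]^d$ and every $\varepsilon>0$ we construct a circuit of additions and multiplications that approximates $f$. Its McCormick relaxation lies within additive error $\varepsilon$ of the convex hull of the graph of $f$, from above and from below, on all sub-boxes at once. Here the relaxation is the linear program with four inequalities per product and tight intermediate bounds. For fixed $d\ge2$ and a fixed Lipschitz constant the circuit has $O(\varepsilon^{-d}\log\frac1\varepsilon)$ multiplications. A larger circuit recovers all linear bounds of bounded slope, up to $\varepsilon$, on all convex regions.

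Size polynomial in the dimension suffices to approximate the hull of a Lipschitz function of a fixed number of separable sums, such as a softmax component. It also suffices to match any fixed level of the Sherali–Adams hierarchy up to $\varepsilon$.

## 1 Introduction

Scalable robustness certifiers replace each nonlinear operation of a neural network by linear bounds. When an operation has no hand-made bounds, the general-purpose solution is to write it as a sequence of elementary steps and bound every step. AutoLiRPA [21] works this way, and the same principle has been central to global optimization since the work of McCormick [12].

The alternative is to bound the function as a whole. Biktairov and Deshmukh [4] showed that a linear upper bound minimizes the discrepancy volume exactly when it touches the upper convex hull of the function above the center of mass of the region. Their algorithm SOL finds such a bound up to $\varepsilon$ from $O(\varepsilon^{-d})$ samples. They regard a significant loss as unavoidable for decomposition, and their experiments confirm the loss for the usual formulas of several activation functions.

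A function has many decompositions, however, and it is natural to ask how tight the best one is. There are reasons for pessimism. Each step sees its arguments only through their intervals. A new step never cuts a point off the earlier relaxation, so valid inequalities cannot simply be added. Clipping an output from above tends to loosen it from below. Finally, one formula has to serve every region on which the certifier may call it.

We show that multiplication alone overcomes all of these obstacles. Our circuit computes weights on a grid of sample points. Even in the relaxation, these weights are forced to form a probability distribution whose mean is close to the input and whose mass is close to the region. The weighted average of the samples is therefore close to the convex hull. The contributions are the following.

- For every Lipschitz function on a box we construct one circuit whose relaxation is within $\varepsilon$ of the convex hull on every sub-box. For fixed $d\ge2$ its size exceeds the worst-case sample size of SOL by only a logarithmic factor (Theorem 1).
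- We deduce that optimal bounding of the locally Lipschitz activations of a network can be simulated by decomposition up to any additive error (Corollary 2). We also treat all convex regions, with an error that depends on the slope of the bound (Theorem 2).
- We obtain size polynomial in the dimension for Lipschitz functions of a fixed number of separable sums (Theorem 3). For sums of Lipschitz terms with a fixed number $k$ of variables each, we match level $k$ of the Sherali–Adams hierarchy (Theorem 4).

These results concern the full linear program with tight intermediate bounds. We do not prove them for a single propagation pass with a fixed choice of planes, or for intermediate bounds obtained by plain interval arithmetic.

## 2 Related work

LinSyn [13], SOL [4] and the recent method of Kern et al. [7] bound general activation functions directly. The relaxation we analyze is the optimal gate-by-gate relaxation of Salman et al. [18], applied to products.

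McCormick relaxations have mostly been studied for a given formula or for regroupings of monomials. Recursive relaxation of one monomial is exact on the unit cube [17], but not on general boxes [20]. For quadratic functions, the term-by-term gap can exceed the gap of the hull by a factor of order $\sqrt d$ [5]. Khajavirad [8] showed that, for multilinear polynomials on the unit cube, all recursive relaxations through monomials are implied by the extended flower relaxation. He and Tawarmalani [6] strengthen factorable relaxations by adding inequalities, as does the hierarchy of Sherali and Adams [19]. We keep the four original inequalities and change only the formula.

Baader et al. [2] proved that every continuous function is approximated by a ReLU network with nearly exact *interval* bounds on all boxes. Exact interval bounds are impossible with single-neuron relaxations, already for the maximum of two numbers [3]. Mao et al. [10] obtain exact bounds for piecewise linear functions by rewriting the network, using convex hulls of entire layers. Our results approximate all *linear* bounds, and each gate contributes constraints in three quantities only.

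The idea closest to our basic gadget comes from the foundations of quantum theory. The McCormick inequalities coincide with the condition for two binary measurements to be compatible. Plávala [14] and Kuramochi [9] proved that compatibility of all such pairs forces a state space to be a simplex. Kuramochi's proof subtracts common lower bounds from residuals and appeals to Zorn's lemma. Algorithm 1 is a finite version of this idea with a geometric rate of convergence.

## 3 Linear bounding by decomposition

In this section we define decompositions and their relaxations. We then give a sufficient condition for a relaxation to be close to the convex hull.

A *region* is a nonempty compact convex set, and a *box* is a product of closed intervals, possibly degenerate. A function is *$L$-Lipschitz* if $|f(x)-f(x')|\le L\|x-x'\|_1$. The upper boundary of the convex hull of the graph of $f$ over a region $R$ is

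$$\overline f_R(x)=\max\{\mathbb E f(X): X\in R,\ \mathbb EX=x\},$$

where $X$ ranges over finitely supported random vectors. The lower boundary $\underline f_R$ is the corresponding minimum.

**Definition (Decomposition and its relaxation).** *A decomposition has inputs $x\in\mathbb R^d$, gates $y_j=\phi_j(z_j)$ and an output $F$. Each $\phi_j$ is continuous, $z_j$ is a vector of affine functions of $(x,y_1,\dots,y_{j-1})$, and $F$ is affine in all variables. Given a region $R$, put $P_0=R$ and*

$$P_j=\{(v,y_j): v\in P_{j-1},\ (z_j(v),y_j)\in\operatorname{conv}\operatorname{graph}(\phi_j|_{Z_j})\},$$

*where $Z_j$ is the smallest box containing $z_j(P_{j-1})$. The last of these sets is the relaxation $P(R)$. A circuit is a decomposition in which every gate is a product of two arguments. Its size is the number of gates.*

For a product, the convex hull above is described by the four McCormick inequalities. The relaxation contains every true execution on $R$. It is monotone in $R$, and it is exact when $R$ is a point.

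An *expression* is an affine function of the inputs and the gate variables. A statement about expressions is *valid* if it holds at every point of $P(R)$. Every point of $P_{j-1}$ extends to a point of $P_j$, so the range of an expression does not change when gates are appended. This gives the only rule of inference that our constructions use.

> **(R)** If $z_j\in Z$ is valid for a box $Z$, then every affine inequality in $(z_j,y_j)$ that holds on the graph of $\phi_j$ over $Z$ is valid.

We write $p\cdot q$ for the variable of a new product gate. If $p,q\in[0,\rho]$ is valid, then (R) shows that $t=p\cdot q/\rho$ satisfies

$$\max(0,\ p+q-\rho)\le t\le\min(p,q).\tag{1}$$

**Definition (Tight decomposition).** *A decomposition is $\varepsilon$-tight for $f$ on $R$ if*

$$\underline f_R(x)-\varepsilon\le F\le\overline f_R(x)+\varepsilon\qquad\text{on }P(R).$$

Suppose that a circuit is $\varepsilon$-tight on every sub-box of its domain. Boxes consisting of one point show that it computes $f$ up to $\varepsilon$.

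Such a circuit also solves the problem of [4]. Maximize $F$ over $P(B)$ with $x$ fixed at the center $x_c$ of $B$. Linear programming duality gives an affine $g$ such that $F\le g(x)$ is valid and $g(x_c)\le\overline f_B(x_c)+\varepsilon$. Then $g+\varepsilon$ is an upper bound of $f$ on $B$. The integral of an affine function over $B$ is its value at $x_c$ times $\operatorname{vol}(B)$, so the discrepancy volume exceeds the optimum by at most $2\varepsilon\operatorname{vol}(B)$.

A simple observation shows that gates with two arguments are necessary.

**Proposition 1.** *No decomposition with univariate gates is $\varepsilon$-tight for $x_1x_2$ on $[0,1]^2$ with $\varepsilon<1/4$.*

*Proof.* Give every gate the value of its chord over $Z_j$. This produces a point of the relaxation above each $x$, and the output is an affine function $h(x)$. Hence $h(0,0)+h(1,1)-h(0,1)-h(1,0)=0$. The same combination equals $1$ for $x_1x_2$, and both boundaries of the hull coincide with the function at the vertices. ∎

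For the positive results we show that $F$ is an expectation $\mathbb Ef(X)$, where $X$ nearly satisfies the constraints in the definition of the hull. For $t\in[l,u]$, define the *defect* of a real random variable $X$ relative to $(t,[l,u])$ as

$$\operatorname{def}(X)=|\mathbb EX-t|+2\,\mathbb E\operatorname{dist}(X,[l,u]).$$

The defect is convex in the law of $X$. When $X$ and $[l,u]$ lie in $[0,1]$, changing the law by $\eta$ in total variation changes the defect by at most $3\eta$.

**Proposition 2.** *There is a map $\psi:\mathbb R\to[l,u]$, depending only on $t,l,u$ and the law of $X$, such that $\mathbb E\psi(X)=t$ and $\mathbb E|\psi(X)-X|\le\operatorname{def}(X)$.*

*Consequently, let $x\in B=\prod_i[l_i,u_i]$, and let $X$ be a random vector whose coordinates have defects at most $\delta$ relative to $(x_i,[l_i,u_i])$. If $f$ is $L$-Lipschitz on a box containing $B$ and the values of $X$, then*

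$$\underline f_B(x)-dL\delta\le\mathbb Ef(X)\le\overline f_B(x)+dL\delta.$$

*Proof.* Let $Y$ be the point of $[l,u]$ nearest to $X$. Then $\mathbb E|Y-X|=\mathbb E\operatorname{dist}(X,[l,u])$.

If $\mathbb EY<t$, put $\psi(X)=Y+\theta(u-Y)$, choosing $\theta\in[0,1]$ so that the mean is $t$. Otherwise move towards $l$ in the same way. This second move has expected length $|\mathbb EY-t|\le|\mathbb EX-t|+\mathbb E|Y-X|$, which proves the first claim.

For the second claim, apply the first one to every coordinate. ∎

## 4 The construction

All circuits below are built without reference to the region. In the proofs we fix an arbitrary region and reason about its relaxation. Since we use only rule (R), the inputs of a construction may themselves be expressions in a larger circuit.

A list of expressions is a *distribution* if it is valid that they are nonnegative and sum to $1$. At each point of the relaxation, such a list is an ordinary probability vector. Applying a fixed map or a fixed randomized rounding to a distribution is a linear operation and needs no gates. Distances between distributions are measured in total variation.

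### 4.1 Discrete coupling problem

The main task is to turn two distributions into a joint distribution. The products $a_i\cdot b_j$ do not achieve this, since their relaxed values need not have the right sums. We first solve the smallest instance, which is to divide a quantity $r\le b_1+b_2$ between $b_1$ and $b_2$.

```
Algorithm 1  SPLIT(r, b1, b2, η)
  α1 ← r,  α2 ← b1 + b2 − r,  β1 ← b1,  β2 ← b2
  c1 ← 0,  c2 ← 0,  ρ ← 1
  while ρ > η do
      for (i, j) ∈ {1,2} × {1,2} do
          t ← αi · βj / ρ                  (one new gate)
          αi ← αi − t,  βj ← βj − t
          if i = 1 then cj ← cj + t
      end for
      ρ ← 2ρ/3
  end while
  return c1, c2
```

Here $\rho$ and $\eta$ are constants, and the other registers hold expressions.

**Proposition 3.** *Let $0<\eta<1$, and suppose that $r,b_1,b_2\ge0$ and $r\le b_1+b_2\le1$ are valid. Algorithm 1 uses $4\lceil\log_{3/2}(1/\eta)\rceil$ gates and makes the following valid:*

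$$0\le c_1\le b_1,\qquad 0\le c_2\le b_2,\qquad r-\eta\le c_1+c_2\le r.$$

*Proof.* The identity $\alpha_1+\alpha_2=\beta_1+\beta_2$ holds throughout. We show that the four residuals lie in $[0,\rho]$ whenever the loop condition is tested. This is true initially.

By (1), every update keeps the residuals nonnegative and does not increase them. After the pair $(i,j)$ is processed, its new sum is

$$\alpha_i+\beta_j-2t\le\rho-t\le\rho.$$

So at the end of the round $\alpha_i+\beta_j\le\rho$ holds for all four pairs. Therefore

$$\alpha_i\le\alpha_1+\alpha_2=\beta_1+\beta_2\le2(\rho-\alpha_i),$$

which gives $\alpha_i\le2\rho/3$. By symmetry $\beta_j\le2\rho/3$.

Finally, $0\le c_j\le b_j-\beta_j$ and $c_1+c_2=r-\alpha_1$. ∎

**Proposition 4.** *Let $a$ and $b$ be lists of $m$ and $m'$ expressions, and let $0<\eta\le1/2$. Each of the following tasks takes $O(mm'\log(mm'/\eta))$ gates.*

1. *Suppose that $a,b\ge0$ and $\sum a_i\le\sum b_j\le1$ are valid. Construct $\pi_{ij}\ge0$ with row sums at most $a_i$, column sums at most $b_j$, and total at least $\sum a_i-\eta$.*
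2. *Suppose that $a$ and $b$ are distributions. Construct a joint distribution whose first marginal is $a$ and whose second marginal is within $\eta$ of $b$.*

*Proof.* Fill the rows in order, subtracting each finished row from $b$. When row $i$ starts, at most $\sum_{i'<i}a_{i'}$ has been subtracted. The remaining entries of $b$ therefore sum to at least $a_i$.

Put $r=a_i$. For $j=1,\dots,m'-1$, call

$$(c_1,c_2)=\mathrm{SPLIT}\Big(r,\ b_j,\ \sum_{j'>j}b_{j'},\ \frac{\eta}{mm'}\Big),$$

and set $\pi_{ij}=c_1$ and $r\leftarrow c_2$. End the row with $\pi_{im'}=r$. Each call supplies the hypothesis of the next one and loses at most $\eta/(mm')$. This proves the first part.

For the second part, add the unused mass of each row to its first entry. The new second marginal and the original $b$ both dominate the old column sums, whose total is at least $1-\eta$. ∎

We call the second construction *coupling with tolerance $\eta$*.

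### 4.2 Sampling one coordinate

Let $G=\{0,1/n,\dots,1\}$ with $n\ge2$. We next represent a number by a distribution on $G$ that stays near the interval in which the number is known to lie. The circuit is not told this interval.

**Proposition 5.** *A circuit with input $t$ and $O(n^2\log n)$ gates produces a distribution on $G$ with the following property. Whenever $t\in[l,u]\subseteq[0,1]$ is valid, the distribution has defect at most $11/n$ relative to $(t,[l,u])$ at every point of the relaxation.*

*Proof.* Start with $s_1=\dots=s_n=t$. For $i=1,\dots,n$, and within pass $i$ for $j=i+1,\dots,n$, use one gate $y=s_i\cdot s_j$ to update

$$(s_i,s_j)\leftarrow(s_i+s_j-y,\ y).$$

This is the polarization step for erasure channels [1], arranged here as a selection sort. It preserves the identity $\sum_is_i=nt$.

Write $s_i[\tau]$ for the true value of a register on input $\tau$. The maps $pq$ and $p+q-pq$ send $[0,1]^2$ to $[0,1]$ and are nondecreasing in each argument. Rule (R) and induction therefore show that

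$$s_i[l]\le s_i\le s_i[u]$$

is valid at every stage.

Consider the true execution on $\tau$. At the start of pass $i$, the registers $s_i,\dots,s_n$ sum to at least $n\tau-i+1$. The pass replaces $1-s_i$ by the product of the values $1-s_j$, $j\ge i$, at its start. Later passes do not change $s_i$. Hence the final values satisfy $1-s_i[\tau]\le e^{-(n\tau-i+1)}$, and

$$\sum_{i\le n\tau}(1-s_i[\tau])\le\sum_{j\ge1}e^{-j}<1.$$

Since all registers sum to $n\tau$, this also gives $\sum_{i>n\tau}s_i[\tau]<2$. Taking $\tau=l$ and $\tau=u$, we obtain the valid inequalities

$$\sum_{i\le nl}(1-s_i)\le1,\qquad\sum_{i>nu}s_i\le2.\tag{2}$$

Now treat the $s_i$ as probabilities of bits and count the ones. Start with a counter concentrated at $0$. For each $i$, couple the distribution of the counter with $(1-s_i,s_i)$ with tolerance $1/n$, and add the bit to the counter. Output the distribution of the final counter divided by $n$. The total number of gates is $O(n^2\log n)$.

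Fix a point of the relaxation. Each coupling has exactly the preceding counter distribution as its first marginal. We can therefore draw bits $\xi_1,\dots,\xi_n$ in order, each from its conditional law given the counter. The output is the law of $X=\frac1n\sum_i\xi_i$, and $|\mathbb E\xi_i-s_i|\le1/n$.

It follows that $|\mathbb EX-t|\le1/n$. Moreover,

$$n\operatorname{dist}(X,[l,u])\le1+\sum_{i\le nl}(1-\xi_i)+\sum_{i>nu}\xi_i.$$

The two index sets are disjoint, so by (2) the right side has expectation at most $5$. The defect is at most $1/n+10/n$. ∎

### 4.3 The circuit

Apply Proposition 5 to each input $x_i$. Couple the first two distributions, then couple the result with the third, and so on, always with tolerance $1/n$. This produces a distribution $(\lambda_v)_{v\in G^d}$. The output is

$$F=\sum_{v\in G^d}f(v)\lambda_v.$$

The gates do not depend on $f$, whose samples appear only as output weights.

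**Theorem 1.** *Let $f:[0,1]^d\to\mathbb R$ be $L$-Lipschitz and let $n\ge2$. The circuit above has $O(d(n+1)^{\max(d,2)}\log n)$ gates. It is $(14dL/n)$-tight for $f$ on every box $B\subseteq[0,1]^d$.*

*Proof.* When a coordinate is coupled, its marginal changes by at most $1/n$. Later couplings preserve it. So at each point of $P(B)$ we have $F=\mathbb Ef(X)$, where every coordinate of $X$ has defect at most $11/n+3/n$. Proposition 2 gives the tightness.

The $d$ samplers use $O(dn^2\log n)$ gates. Coupling coordinate $i$ takes $O(i(n+1)^i\log n)$ gates, and summing over $i$ gives the size. ∎

For fixed $d\ge2$ and $L$, accuracy $\varepsilon$ thus costs $O(\varepsilon^{-d}\log\frac1\varepsilon)$ multiplications. Any other box can serve as the domain after an affine change of variables.

The circuit only approximates $f$. Exact computation can be restored at little cost in tightness, although in the first case below we claim no bound on the size.

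**Corollary 1.** *Let $\varepsilon>0$.*

1. *Every polynomial is computed exactly by a circuit that is $\varepsilon$-tight on every sub-box of $[0,1]^d$.*
2. *If a Lipschitz function on $[0,1]^d$ is given by a decomposition, then appending products and one clipping gate yields an exact decomposition that is $\varepsilon$-tight on every sub-box.*

*Proof.* Take $F$ from Theorem 1 with accuracy $\delta=\varepsilon/3$.

For the first part, $f-F$ is a polynomial bounded by $\delta$ on the cube. We use the classical Bernstein enclosure [16]. In degree $N$, the Bernstein coefficients of $t^j$ are $\binom ij/\binom Nj=(i/N)^j+O(1/N)$, uniformly in $i$. So for large $N$ all tensor-product Bernstein coefficients of $f-F$ lie in $[-2\delta,2\delta]$.

Evaluate $f-F$ from these coefficients by de Casteljau's algorithm, whose steps have the form $(1-x_i)\cdot p+x_i\cdot q$. If $|p|,|q|\le2\delta$ is valid, rule (R) bounds the two products in absolute value by $2\delta(1-x_i)$ and $2\delta x_i$. Hence the relaxed result stays in $[-2\delta,2\delta]$. Add it to $F$.

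For the second part, let $F_0$ be the given decomposition. Add to $F$ the value of $F_0-F$ clipped to $[-\delta,\delta]$. ∎

Because Theorem 1 holds on all boxes at once, it can be used inside a network. In the next statement, the relaxation of the network already contains every linear bound that an optimal direct method could produce for its activations on their input boxes.

**Corollary 2.** *Let $N$ be a decomposition with locally Lipschitz gates of any arity, let $D$ be a region, and let $\varepsilon>0$. There is a circuit $F$ with $|F-N|\le\varepsilon$ on $D$ and with the following property. For every region $R\subseteq D$ and every affine $g$, if $N\le g(x)$ is valid on $R$, then $F\le g(x)+\varepsilon$ is valid on $R$. The analogous statement holds for lower bounds.*

*Proof.* Enlarge by $1$ in all directions the input box that gate $j$ has on $D$. Replace the gate by the circuit $F_j$ of Theorem 1 on this larger box, with accuracy $\delta$.

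We claim that every relaxed value of $(x,F_1,\dots,F_j)$ is within $O(\delta)$ of a point of the original $P_j$ with the same $x$. The constants depend only on $N$ and $D$.

Suppose this holds for $j-1$. The new argument $z'$ of gate $j$ is then within $O(\delta)$ of the corresponding old argument $z\in Z_j$. Its box $Z'$ lies in an $O(\delta)$-neighborhood of $Z_j$, and so inside the enlarged box when $\delta$ is small.

By Theorem 1, $F_j$ is within $\delta$ of the hull of $\phi_j$ over $Z'$ at $z'$. A random vector in $Z'$ with mean $z'$ has defects $O(\delta)$ relative to $(z,Z_j)$. By Proposition 2, $F_j$ is therefore within $O(\delta)$ of a value allowed by the hull over $Z_j$ at $z$. This proves the claim.

Choose $\delta$ small enough that the output error is at most $\varepsilon$. Regions consisting of one point give $|F-N|\le\varepsilon$. ∎

**Minimum gates.** Products can be replaced by two-input minima, or equivalently by two-input max pooling, in Corollary 2 and in all four theorems. Indeed, the gate $t=\min(p,q)$ also satisfies (1). In Proposition 5, define instead $s_i=\min(1,\ nt-s_1-\dots-s_{i-1})$. Both $s_i$ and the new remainder are nondecreasing functions of the old remainder. Rule (R) then gives $s_i\in[0,1]$, $\sum_is_i=nt$ and (2). No other property of products is used in those results.

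### 4.4 General convex regions

The bounding problem of [4] allows any convex region. To handle all of them with one circuit, we move the distribution $\lambda$ into those half-spaces from a finite list that contain the region.

**Theorem 2.** *Fix $d$. For every $L$-Lipschitz $f:[0,1]^d\to\mathbb R$ and every $0<\delta<1$ there is a circuit of size polynomial in $1/\delta$ with the following property. For every region $R\subseteq[0,1]^d$ and every upper bound $g(x)=a^\top x+b$ of $f$ on $R$, the inequality*

$$F\le g(x)+\delta(dL+\|a\|_1)$$

*is valid on $P(R)$. The analogous statement holds for lower bounds. In particular, the circuit computes $f$ up to $\delta dL$.*

*Proof.* Put $q=\lceil2(d+1)/\delta\rceil$. List all functions $\ell(x)=w^\top x-c$ with $\|w\|_1\le1$, $|c|\le1$, and coefficients in $\frac1q\mathbb Z$. There are $m\le(2q+1)^{d+1}$ of them. Call $\ell$ *good* if $\ell\le0$ on $R$. For every $v$ in the cube,

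$$\operatorname{dist}_\infty(v,R)\le\frac{d+1}{q}+\sum_{\ell\text{ good}}\ell(v)_+.\tag{3}$$

To see this for $v\notin R$, choose $w$ with $\|w\|_1=1$ and $w^\top(v-x)\ge\operatorname{dist}_\infty(v,R)$ for all $x\in R$. Round $w$ towards zero, and then round $\max_Rw^\top x$ upwards. The two roundings lose at most $d/q$ and $1/q$.

Build the distribution $\lambda$ of Theorem 1 with $n=\lceil2(m(m+17)+14)/\delta\rceil$. A random vector $X$ with this law satisfies $\|\mathbb EX-x\|_\infty\le14/n$. We modify $\lambda$ once for each listed $\ell$, preserving its mean exactly.

Put $z=\sum_v\lambda_v\ell(v)\in[-2,2]$. Apply Theorem 1 to the convex function $z\mapsto z_+$ with accuracy $1/n$, and add $1/n$. This gives an expression $y$ with

$$z_+\le y\le\big(\max_{P(R)}z\big)_++2/n.$$

Thus $y\le3$ always. If $\ell$ is good, then $z=\ell(\mathbb EX)\le14/n$, so $y\le16/n$.

Take a row of mass $\lambda_v\ell(v)$ for each $v$ with $\ell(v)>0$. Take a column of mass $\lambda_{v'}|\ell(v')|$ for each $v'$ with $\ell(v')<0$, and one more column of mass $y$. The row total is at most the column total, which is at most $5$. After scaling, the first part of Proposition 4 gives a matrix $\pi$ that leaves at most $1/n$ of the row mass unused.

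For each pair $(v,v')$, remove mass $\pi_{vv'}/\ell(v)$ from $v$ and mass $\pi_{vv'}/|\ell(v')|$ from $v'$. Place both masses at their barycenter, which is the point of the segment $[v,v']$ where $\ell=0$. The new weights are nonnegative expressions, and

$$\mathbb E\ell(X)_+\le y+1/n.$$

Finish the step by rounding each coordinate randomly to an adjacent point of $G$, preserving its mean.

Merging masses does not increase the expectation of a convex function. Each rounding increases $\mathbb E\ell'(X)_+$ by at most $1/n$ for every listed $\ell'$. After all $m$ steps, every good $\ell$ therefore satisfies $\mathbb E\ell(X)_+\le(m+17)/n$. By (3) and the choice of $q$ and $n$,

$$\mathbb E\operatorname{dist}_\infty(X,R)+\|\mathbb EX-x\|_\infty\le\delta.$$

Output $F=\mathbb Ef(X)$. Since $f(v)\le g(v)+(dL+\|a\|_1)\operatorname{dist}_\infty(v,R)$, taking expectations proves the bound. For lower bounds, negate $f$.

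Each of the $m$ steps uses $O(n^{2d}\log n)$ gates, so the size is polynomial in $1/\delta$. ∎

## 5 High-dimensional functions

Theorem 1 uses a full grid, so its size is exponential in $d$. In this section we give two settings in which the same tools yield polynomial size.

### 5.1 Functions of a few sums

A neuron viewed as a function of all its inputs depends on one sum of univariate terms. A gated unit or a softmax component depends on two such sums. For these functions it suffices to keep the distribution of the partial sums. This is the usual passage from dynamic programming to network flows [11], with Proposition 4 taking the place of the flow constraints.

**Theorem 3.** *Fix $k\ge1$, and let $f(x)=\varphi(\sum_{i=1}^dh_i(x_i))$ on $[0,1]^d$. Suppose that each $h_i:[0,1]\to\mathbb R^k$ has Lipschitz constant at most $1$, and that $\varphi:\mathbb R^k\to\mathbb R$ has Lipschitz constant at most $L$, both for the maximum norm on $\mathbb R^k$. For every $n\ge2$ there is a circuit with $O((dn)^{k+1}\log(dn))$ gates that is $(15dL/n)$-tight for $f$ on every sub-box.*

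*Proof.* By translating the argument of $\varphi$, assume $h_i(0)=0$. Round the values of $h_i$ on $G$ to obtain $\hat h_i$ with values in $\frac1n\mathbb Z^k\cap[-1,1]^k$ and error at most $1/n$. Every partial sum of the $\hat h_i$ takes at most $(2dn+1)^k$ values.

Start with a partial sum concentrated at $0$. For each $i$, couple its distribution with the sampler of $x_i$ with tolerance $1/n$, and add $\hat h_i$ of the sampled value. Output the expectation of $\varphi$ under the final distribution. Propositions 4 and 5 give the size.

Fix a point of the relaxation. As in Proposition 5, successive conditional draws give a random vector $X$ with $F=\mathbb E\varphi(\sum_i\hat h_i(X_i))$. Its coordinates have defects at most $14/n$, and $|F-\mathbb Ef(X)|\le dL/n$. The function $f$ is $L$-Lipschitz, so Proposition 2 completes the proof. ∎

### 5.2 Sums of low-dimensional terms

Now let $f(x)=\sum_Sf_S(x_S)$, where $S$ ranges over the $k$-element subsets of $\{1,\dots,d\}$. Optimizing over the hull is NP-hard already for quadratic functions. The standard substitute is the following relaxation.

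**Definition (Level-$k$ relaxation).** *A level-$k$ family for $x\in B$ assigns to each $S$ a distribution on $\prod_{i\in S}[l_i,u_i]$ with mean $x_S$, so that any two of the distributions have the same marginal on their common coordinates. Its value is the sum of the expectations of the $f_S$.*

For multilinear terms, the distributions may be supported on vertices. This is then the Sherali–Adams relaxation [19] with products of up to $k$ variables.

Coupling the coordinates of each $S$ separately would not make the marginals agree. We use each disagreement to reduce the variance of a coordinate. The variance is bounded, so the average disagreement must be small.

**Theorem 4.** *Fix $k$, let $d\ge k$ and $\varepsilon>0$, and let each $f_S$ be $L_S$-Lipschitz on the unit cube, with $L=\sum_SL_S>0$. There is a circuit of size polynomial in $d$ and $L/\varepsilon$ with the following property. For every sub-box $B$ and every point of $P(B)$, the output is within $\varepsilon$ of the value of a level-$k$ family for $x\in B$. In particular, the circuit computes $f$ up to $\varepsilon$.*

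*Proof.* Put

$$M=\binom dk,\qquad q=\Big\lceil\frac{27kL}{\varepsilon}\Big\rceil,\qquad n=4k3^kMq^2(q+1)^k,\qquad\eta=n^{-3}.$$

*The circuit.* Let $\lambda_i^1$ be the sampler of $x_i$ from Proposition 5. For $r=1,\dots,n^2$, perform the following steps, using tolerance $\eta$ in all couplings.

1. For every $S$, couple the $\lambda_i^r$, $i\in S$, into a distribution $\mu_S^r$.
2. For every ordered pair $(S,S')$, including equal pairs, couple $\mu_S^r$ with $\mu_{S'}^r$. Write $(X,X')$ for a random pair with the resulting law.
3. For each $i\in S\cap S'$, let $Y$ be the midpoint of $X_i$ and $X_i'$. If it is not in $G$, round it up or down with equal probabilities.
4. Let $\lambda_i^{r+1}$ be the average of the laws of $Y$ over all pairs $(S,S')$ with $i\in S\cap S'$.

Let $\mu_S$ be the average of the $\mu_S^r$ over $r$, and output $F=\sum_S\mathbb E_{\mu_S}f_S$. There are $O(M^2n^{2k+2}\log n)$ gates, which is polynomial as claimed. For the rest of the proof, fix a point of $P(B)$.

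*Approximate consistency.* The laws of $X_i$ and $X_i'$ are within $2\eta$ of $\lambda_i^r$. Given $X_i$ and $X_i'$, the variable $Y$ lies between them and has their midpoint as its mean. So for every convex $\chi$,

$$\mathbb E\chi(Y)\le\tfrac12\mathbb E[\chi(X_i)+\chi(X_i')].$$

Apply this to $\chi(t)=\pm t$ and to the distance from $[l_i,u_i]$. The defect of $\lambda_i^r$ grows by at most $6\eta$ per round. Every coordinate of $\mu_S$ thus has defect at most $11/n+6n^2\eta+3\eta\le20/n$.

For the second moment we have the sharper estimate

$$\mathbb EY^2\le\tfrac12\mathbb E[X_i^2+X_i'^2]-\tfrac14\mathbb E(X_i-X_i')^2+\frac1{4n^2}.$$

Average this over the pairs containing $i$ and sum over the rounds. The second moments of the $\lambda_i^r$ telescope and lie in $[0,1]$, so

$$\sum_r\operatorname*{avg}_{(S,S')}\mathbb E(X_i-X_i')^2\le4\Big(1+2n^2\eta+\frac14\Big)\le9.$$

There are at most $M^2$ pairs. By the Cauchy–Schwarz inequality, each of them satisfies

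$$\operatorname*{avg}_r\ \mathbb E|X_i-X_i'|\le3M/n.\tag{4}$$

*Exact consistency.* The remaining steps are part of the analysis only. Round each coordinate of $\mu_S$ independently to an adjacent point of $H=\{0,1/q,\dots,1\}$, preserving its mean. Call the resulting law $\nu_S$.

For $U\subseteq S$, the probability of $h\in H^U$ is the expectation under $\mu_S$ of $\prod_{i\in U}(1-q|v_i-h_i|)_+$. This function is $q$-Lipschitz and has values in $[0,1]$. By (4), for $U\subseteq S\cap S'$ the marginals of $\nu_S$ and $\nu_{S'}$ on $U$ differ at each atom by at most

$$3qkM/n+\eta\le\gamma:=4qkM/n.$$

We remove this difference by a smoothing argument of the kind used by Raghavendra and Steurer [15]. For each $U$ with $|U|\le k$, let $\nu^U$ be the marginal on $U$ of one chosen $\nu_S$ with $S\supseteq U$. Regard distributions as functions on their atoms, and let $A_i$ be the operator that averages over coordinate $i$. For $|V|\le k$ define

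$$\sigma_V=\sum_{U\subseteq V}|H|^{-|V\setminus U|}\Big(\prod_{i\in U}(I-A_i)\Big)\nu^U.$$

Summing over coordinate $i$ cancels the terms with $i\in U$ and leaves $\sigma_{V\setminus\{i\}}$. Also $\sigma_\emptyset=1$. So the $\sigma_S$ are consistent signed measures of mass $1$.

If the marginals of $\nu_S$ are used in place of the $\nu^U$, the formula for $\sigma_S$ returns $\nu_S$. This follows by expanding $\prod_{i\in S}((I-A_i)+A_i)$. Hence at every atom

$$|\sigma_S-\nu_S|\le\sum_{U\subseteq S}2^{|U|}\gamma=3^k\gamma.$$

Our choice of $n$ gives $|H|^k3^k\gamma=1/q$. Therefore

$$\tau_S=\frac{\sigma_S+3^k\gamma}{1+1/q}$$

defines consistent probability distributions. Since $\tau_S\ge\nu_S/(1+1/q)$, the distribution $\tau_S$ is within $1/q$ of $\nu_S$. Its coordinates have defects at most $20/n+2/q+3/q\le25/q$.

Finally, apply the map $\psi$ of Proposition 2 to each coordinate. The map for coordinate $i$ is the same in all $\tau_S$, so consistency is preserved. The result is a level-$k$ family for $x\in B$.

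The values of $f_S$ lie in an interval of length $kL_S$. The rounding, the smoothing and the final maps thus change its expectation by at most $kL_S/q$, $kL_S/q$ and $25kL_S/q$ respectively. Summing over $S$ gives $27kL/q\le\varepsilon$. ∎

## 6 Conclusion

We have shown that decomposition into additions and multiplications has no inherent additive gap to optimal linear bounding, provided that the relaxation is solved with tight intermediate bounds. One circuit approximates the hull of a Lipschitz function on all boxes, and in fixed dimension $d\ge2$ its size is nearly linear in the worst-case sample size of SOL. The same tools reach all convex regions, functions of a few sums in high dimension, and every fixed level of the Sherali–Adams hierarchy.

The circuits are large, and we do not propose them as a practical replacement for direct bounding. Our error is also additive, so it gives no relative guarantee on very small boxes. It remains open whether short rewritings capture most of the gain for common activation functions, and whether a single propagation pass with fixed planes can achieve the same tightness.
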